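# Stochastic subgradient projection methods with redundant functional constraints: limit laws and loss of efficiency

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study the stochastic subgradient projection method, which alternates a stochastic gradient step with a Polyak step on one randomly drawn constraint. Its known rates allow any amount of redundancy among the constraints. We ask whether its asymptotic behavior is determined by the feasible set, or whether it also depends on how the set is described. Without assuming linear independence of the active gradients, we prove that the rescaled error converges to the invariant law of a diffusion whose drift contains a state-dependent Lagrange multiplier. We also prove a central limit theorem for the average sequence. For smooth constraints, a single condition on the multipliers is necessary and sufficient both for a Gaussian limit of the last iterate and for asymptotic linearity of the average. On the unit disc, one redundant tangent half-plane makes the limit non-Gaussian and multiplies the asymptotic variance of the average by at least $4c/7$, where $c$ is the regularity constant. One redundant constraint with Lipschitz gradient destroys the $k^{-1/2}$ rate of the average altogether.

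## 1. Introduction

Large families of constraints in machine learning, control and robust optimization are rarely minimal. They contain bounds, cuts and repeated models of the same requirement. An exact projection is unaffected by this, since it depends only on the feasible set. A method that treats one constraint at a time works with the description of the set instead.

The stochastic subgradient projection (SSP) algorithm of Necoara and Singh (2022) is such a method. Its analysis needs an error bound with a constant $c$, but no independence of the constraints. This freedom is used in the robust classification model of that paper, where every sample contributes a linear and a conic constraint. With a common covariance matrix $Q$, the active gradients are linearly dependent as soon as $\|Q^{-1/2}w\|=1$ and two samples are active. This leads to our question: *can a constraint that removes no feasible point change the limit law of SSP, or make the method statistically inefficient?*

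*Previous work.* Random feasibility steps were analyzed by Polyak (2001), Nedić (2011), Wang and Bertsekas (2016), Nedić and Necoara (2019) and Necoara and Singh (2022). Adaptive stepsizes and several feasibility steps per iteration were recently treated by Chakraborty and Nedić (2026). These papers bound the error and do not identify its distribution.

For unconstrained problems, the limit law of averaged stochastic gradient descent is due to Polyak and Juditsky (1992). Duchi and Ruan (2021) found the smallest asymptotic covariance attainable in constrained problems, and showed that dual averaging can miss it on a ball. The work closest to ours is Davis, Drusvyatskiy and Jiang (2024). They prove that the averaged method with *exact projections* attains this covariance for nonlinear programs satisfying linear independence, strict complementarity and second-order sufficiency. Non-Gaussian behavior is known at sharp minimizers (Law, Walton and Yang, 2022), and when projections onto a subspace become increasingly rare (Liang et al., 2023). In our examples the feasible set is a disc and the sampling probabilities are fixed.

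We use several classical ideas. These are diffusion approximation and the averaging of a fast variable (Pelletier, 1998; Kushner and Yin, 2003), the Poisson equation method (Pardoux and Veretennikov, 2001; Lamberton and Pagès, 2002), and the maximum over multipliers in second-order optimality conditions (Bonnans and Shapiro, 2000).

*Contributions.* We obtain the following results, which to our knowledge are new.

(i) The feasibility steps select a Lagrange multiplier through a cocoercive map (Theorem 8). The selected multiplier depends on the current error. It can carry less curvature than the feasible set has.

(ii) We determine the limit laws of the last iterate and of the average sequence, with no rank condition and for every relaxation $\beta\in(0,2)$ (Theorems 12 and 13).

(iii) For smooth constraints we characterize exactly when the classical asymptotics survive (Theorem 14). If a linearly independent subfamily describes the set, SSP then matches exact projections while evaluating one constraint per iteration (Corollary 15).

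(iv) We solve two examples explicitly. In the first, the loss of efficiency is arbitrarily large. In the second, averaging does not improve the rate.

We consider finitely many constraints and a smooth objective, under Slater's condition and strict complementarity. The central limit theorem is proved for stepsizes of order $k^{-\gamma}$ with $2/3<\gamma<1$.

*Content.* Section 2 states the assumptions. Section 3 constructs the multiplier map and derives the limit laws. Section 4 treats smooth constraints, and Section 5 contains the examples.

## 2. Problem formulation and assumptions

We consider the problem
$$F^*=\min_{x\in\mathcal Y}\ F(x):=\mathbb E[f(x,\zeta)]\qquad\text{subject to}\quad h_i(x)\le0,\quad i=1,\dots,m, \tag{1}$$
where $\mathcal Y\subset\mathbb R^n$ is convex and compact with diameter $D$, and each $h_i:\mathbb R^n\to\mathbb R$ is convex. The feasible set is denoted by $\mathcal X$. The random index $\xi$ is independent of $\zeta$ and equals $i$ with probability $p_i>0$. The letter $C$ denotes constants that may change from line to line.

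**Assumption 1.** The function $F$ is convex, $f(\cdot,\zeta)$ is differentiable and $\mathbb E[\nabla f(x,\zeta)]=\nabla F(x)$. The norm and the Lipschitz constant of $\nabla f(\cdot,\zeta)$ on $\mathcal Y$ are at most $M(\zeta)$, which has finite moments of all orders.

**Assumption 2.** There are a minimizer $x^*\in\operatorname{int}\mathcal Y$ and $\mu>0$ such that
$$F(x)-F^*\ge\frac\mu2\|x-x^*\|^2\qquad\forall x\in\mathcal X.$$
Moreover, $F$ is $C^3$ near $x^*$, and $-\nabla F(x^*)$ lies in the relative interior of the normal cone to $\mathcal X$ at $x^*$.

These two assumptions do not involve the description of $\mathcal X$. Let $I=\{i:h_i(x^*)=0\}$ and $g^*=\nabla F(x^*)$.

**Assumption 3.** There are $x^\circ\in\mathcal Y$ and $\delta>0$ with $h_i(x^\circ)\le-\delta$ for all $i$. For $i\in I$, the function $h_i$ is differentiable near $x^*$ and
$$\nabla h_i(x^*+e)=a_i+\nabla q_i(e)+\mathcal O(\|e\|^2),$$
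where $q_i$ is positively homogeneous of degree two and has Lipschitz gradient.

It follows that $h_i(x^*+e)=\langle a_i,e\rangle+q_i(e)+\mathcal O(\|e\|^3)$. For $C^3$ constraints, $q_i(e)=\frac12\langle e,\nabla^2h_i(x^*)e\rangle$. We write $q=(q_i)_{i\in I}$.

Slater's condition gives $a_i\ne0$. Rescaling $h_i$ does not change the algorithm, so we take $\|a_i\|=1$. Define
$$A\lambda=\sum_{i\in I}\lambda_ia_i,\qquad N=\operatorname{span}\{a_i:i\in I\},\qquad T=N^\perp.$$
Let $P_N,P_T$ be the orthogonal projections, and let $H_0$ be the restriction of $P_T\nabla^2F(x^*)$ to $T$.

**Assumption 4.** The spaces $N$ and $T$ are nonzero, and $\Sigma=\operatorname{Cov}(P_T\nabla f(x^*,\zeta))$ is positive definite on $T$.

Assumptions 1–4 are in force throughout. We record three consequences.

First, moving from $x\in\mathcal Y$ towards $x^\circ$ gives $\operatorname{dist}(x,\mathcal X)\le(D/\delta)\max_i(h_i(x))_+$. Hence the regularity condition of Necoara and Singh (2022) holds for some $c>0$:
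$$\operatorname{dist}^2(x,\mathcal X)\le c\,\mathbb E\big[(h_\xi(x))_+^2\big]\qquad\forall x\in\mathcal Y. \tag{2}$$

Second, the vector $d=P_N(x^\circ-x^*)/\delta$ satisfies $\langle a_i,d\rangle\le-1$ for $i\in I$. Therefore the multiplier set
$$\Lambda=\{\lambda\in\mathbb R^I_+:\ g^*+A\lambda=0\}$$
is bounded. The $a_i$ generate the normal cone, so by Assumption 2 some $\bar\lambda\in\Lambda$ has all entries positive. Since $\sum_i\bar\lambda_i|\langle a_i,y\rangle|$ is a norm on $N$, there is $c_0>0$ such that
$$\langle g^*,y\rangle\ge c_0\|y\|-C\sum_{i\in I}\langle a_i,y\rangle_+\qquad\forall y\in N. \tag{3}$$

Third, for $s\in\mathbb R^I$ let $K(s)=\{w\in N:\langle a_i,w\rangle+s_i\le0\ \forall i\in I\}$. Linear programming duality gives
$$\sigma(s):=\max_{\lambda\in\Lambda}\langle\lambda,s\rangle=\min_{w\in K(s)}\langle g^*,w\rangle. \tag{4}$$
The second-order growth of $F$ on $\mathcal X$ along $u\in T$ is measured by
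$$\Psi(u)=\tfrac12\langle u,H_0u\rangle+\sigma(q(u)).$$

**Lemma 5.** *For all $u\in T$ we have $\Psi(u)\ge\frac\mu2\|u\|^2$.*

**Proof.** Let $w$ attain the minimum in (4) for $s=q(u)$, and put $x_\varepsilon=x^*+\varepsilon u+\varepsilon^2w$. For small $\varepsilon>0$ all constraints satisfy $h_i(x_\varepsilon)\le C\varepsilon^3$, so $\operatorname{dist}(x_\varepsilon,\mathcal X)\le C\varepsilon^3$ by (2). Assumption 2 then gives
$$\varepsilon^2\Psi(u)+\mathcal O(\varepsilon^3)=F(x_\varepsilon)-F^*\ge\tfrac\mu2\varepsilon^2\|u\|^2-C\varepsilon^3.$$
Divide by $\varepsilon^2$ and let $\varepsilon\to0$. ∎

## 3. Stochastic subgradient projection algorithm

For problem (1) the method takes the following form, with the convention $0/0=0$.

> **Algorithm 1 (SSP).** Fix $x_0\in\mathcal Y$ and $\beta\in(0,2)$. For $k\ge0$, draw a fresh copy $(\zeta_k,\xi_k)$ of $(\zeta,\xi)$ and set
> $$v_k=\Pi_{\mathcal Y}\big(x_k-\alpha_k\nabla f(x_k,\zeta_k)\big),$$
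> $$z_k=v_k-\beta\frac{(h_{\xi_k}(v_k))_+}{\|\nabla h_{\xi_k}(v_k)\|^2}\nabla h_{\xi_k}(v_k),\qquad x_{k+1}=\Pi_{\mathcal Y}(z_k).$$

Here $\nabla h_i$ is a measurable choice of subgradient, bounded on $\mathcal Y$ by some $B_h$. We take $\alpha_k=\alpha_0(k+1)^{-\gamma}$ with $\gamma\in(0,1]$, and require $\alpha_0\mu>1$ if $\gamma=1$. Finitely many stepsizes may be changed, so the switching rule of Necoara and Singh (2022) is included. Put
$$\kappa=\begin{cases}0,&\gamma<1,\\ 1/(2\alpha_0),&\gamma=1,\end{cases}\qquad\quad \eta_k=\begin{cases}\alpha_k^{1/4}+(k\alpha_k)^{-1},&\gamma<1,\\ \alpha_k^{1/4},&\gamma=1.\end{cases}$$

Let $\mathcal F_k$ be generated by the samples with index less than $k$. Write $e_k=x_k-x^*$ and $G_k=\nabla f(x^*,\zeta_k)$. The rescaled tangential error, normal error and feasibility step are
$$U_k=\frac{P_Te_k}{\sqrt{\alpha_k}},\qquad W_k=\frac{P_Ne_k}{\alpha_k},\qquad \tau_{k,i}=\mathbf 1_{\{\xi_k=i\}}\frac{\beta\,(h_i(v_k))_+}{\alpha_k}\quad(i\in I).$$

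We write $X_k=\mathcal O_*(\delta_k)$ if $\|X_k\|_{L^r}\le C_r\delta_k$ for every $r<\infty$. We write $X_k=\tilde{\mathcal O}(\delta_k)$ if $X_k=\mathcal O_*(\alpha_k^{-\varepsilon}\delta_k)$ for every $\varepsilon>0$. Both kinds of bounds can be added, multiplied and passed through conditional expectations.

We use two elementary facts. For $r\ge2$, Taylor's formula gives
$$\|y+\Delta\|^r\le\|y\|^r+r\|y\|^{r-2}\langle y,\Delta\rangle+C_r\big(\|y\|^{r-2}\|\Delta\|^2+\|\Delta\|^r\big). \tag{5}$$
Next, let $a,\nu>0$, with $a\alpha_0>\nu$ if $\gamma=1$. For nonnegative sequences, induction gives (see Chung, 1954)
$$\rho_{k+1}\le(1-a\alpha_k)\rho_k+C\alpha_k^{1+\nu}\quad\Longrightarrow\quad\rho_k=\mathcal O(\alpha_k^\nu). \tag{6}$$

The first lemma separates the normal and tangential scales.

**Lemma 6.** *We have $\operatorname{dist}(x_k,\mathcal X)=\mathcal O_*(\alpha_k)$, $\tau_k=\mathcal O_*(1)$, $e_k=\mathcal O_*(\sqrt{\alpha_k})$ and $W_k=\tilde{\mathcal O}(1)$.*

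**Proof.** For $y\in\mathcal X$, the standard inequality for the Polyak step (Necoara and Singh, 2022, Lemma 6 and its proof) reads
$$\|x_{k+1}-y\|^2\le\|z_k-y\|^2\le\|v_k-y\|^2-\beta(2-\beta)\frac{(h_{\xi_k}(v_k))_+^2}{B_h^2}. \tag{7}$$
Thus the feasibility step never increases the distance to $\mathcal X$. By (2), it multiplies the conditional mean square of this distance by at most some $\varrho<1$. Consequently, for $r\ge2$,
$$\|\operatorname{dist}(x_{k+1},\mathcal X)\|_{L^r}\le\varrho^{1/r}\big(\|\operatorname{dist}(x_k,\mathcal X)\|_{L^r}+\alpha_k\|M\|_{L^r}\big).$$
This proves the first bound. The second follows from $(h_i(v_k))_+\le B_h\operatorname{dist}(v_k,\mathcal X)$.

Convexity, together with Assumption 2 at $\Pi_{\mathcal X}(x_k)$, gives
$$\langle\nabla F(x_k),e_k\rangle\ge\tfrac\mu2\|e_k\|^2-C\operatorname{dist}(x_k,\mathcal X).$$
Also $\|e_{k+1}\|\le\|e_k-\alpha_k\nabla f(x_k,\zeta_k)\|$ by (7). Using (5) and Young's inequality, for every $\mu'<\mu$ we get
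$$\mathbb E\|e_{k+1}\|^r\le(1-r\mu'\alpha_k/2)\,\mathbb E\|e_k\|^r+C\alpha_k^{1+r/2}.$$
Now (6) proves the third bound.

Fix a small $\varepsilon_0>0$ and consider the event $\|e_k\|+\alpha_kM(\zeta_k)\le\varepsilon_0$. On this event neither projection acts, and the constraints outside $I$ hold at $v_k$. Hence
$$x_{k+1}=x_k-\alpha_k\nabla f(x_k,\zeta_k)-\alpha_k\sum_{i\in I}\tau_{k,i}\frac{\nabla h_i(v_k)}{\|\nabla h_i(v_k)\|^2}. \tag{8}$$
By Markov's inequality, the indicator of the complementary event is $\mathcal O_*(\alpha_k^j)$ for every $j$. Its contribution is therefore absorbed in every remainder below.

Put $y_k=P_Ne_k$. From (8),
$$y_{k+1}-y_k=-\alpha_k(P_NG_k+A\tau_k)+\mathcal O_*(\alpha_k^{3/2}). \tag{9}$$
For $i\in I$ we have $\langle a_i,y_k\rangle\le\operatorname{dist}(x_k,\mathcal X)$ and $\langle a_i,y_k\rangle=h_i(v_k)+\mathcal O_*(\alpha_k)$. Since $\tau_{k,i}h_i(v_k)\ge0$, inequality (3) gives
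$$\mathbb E[\langle y_k,y_{k+1}-y_k\rangle\mid\mathcal F_k]\le-c_0\alpha_k\|y_k\|+\mathcal O_*(\alpha_k^2).$$
For $r\ge3$, (5) and Young's inequality yield
$$\mathbb E\|y_{k+1}\|^r\le\mathbb E\|y_k\|^r-c_0\alpha_k\mathbb E\|y_k\|^{r-1}+C\alpha_k^r.$$
For any $a>0$ we have $\|y\|^{r-1}\ge a\|y\|^r-a^{r+1}\|y\|^{2r}$, and we already know that $\mathbb E\|y_k\|^{2r}\le C\alpha_k^r$. Taking $a$ large and applying (6) gives $\mathbb E\|y_k\|^r\le C\alpha_k^{r-1}$. Since $r$ is arbitrarily large, the last bound follows. ∎

To describe the normal dynamics, for $w\in N$ and $s\in\mathbb R^I$ define $\omega_k(w,s)\in\mathbb R^I$ by
$$\omega_{k,i}(w,s)=\mathbf 1_{\{\xi_k=i\}}\,\beta\,\big(\langle a_i,w-G_k\rangle+s_i\big)_+ .$$
Also let $Z_k=P_T(\nabla f(x_k,\zeta_k)-\nabla F(x_k))$. This is a martingale difference, and $Z_k=P_TG_k+\mathcal O_*(\sqrt{\alpha_k})$.

**Lemma 7.** *The rescaled variables satisfy*
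$$\tau_k=\omega_k(W_k,q(U_k))+\tilde{\mathcal O}(\sqrt{\alpha_k}),\qquad W_{k+1}=W_k-P_NG_k-A\tau_k+\tilde{\mathcal O}(\sqrt{\alpha_k}), \tag{10}$$
$$U_{k+1}=U_k-\sqrt{\alpha_k}Z_k+\alpha_k\Big(\kappa U_k-H_0U_k-\sum_{i\in I}\tau_{k,i}P_T\nabla q_i(U_k)+\tilde{\mathcal O}(\eta_k)\Big). \tag{11}$$

**Proof.** Lemma 6 shows that both $e_k$ and $v_k-x^*$ equal $\sqrt{\alpha_k}U_k+\tilde{\mathcal O}(\alpha_k)$. The expansions of $h_i$ and $F$ then give, on the event where (8) holds,
$$h_i(v_k)/\alpha_k=\langle a_i,W_k-G_k\rangle+q_i(U_k)+\tilde{\mathcal O}(\sqrt{\alpha_k}),$$
$$\frac{P_T\nabla h_i(v_k)}{\|\nabla h_i(v_k)\|^2}=\sqrt{\alpha_k}P_T\nabla q_i(U_k)+\tilde{\mathcal O}(\alpha_k),\qquad P_T\nabla F(x_k)=\sqrt{\alpha_k}H_0U_k+\tilde{\mathcal O}(\alpha_k).$$
Insert these in the definition of $\tau_k$, in (8) and in (9). Finally use $\sqrt{\alpha_k/\alpha_{k+1}}=1+\gamma/(2k)+\mathcal O(k^{-2})$ and $1/k=\mathcal O(\alpha_k)$. ∎

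By (11) and Burkholder's inequality, uniformly in $j>k$,
$$U_j-U_k=\mathcal O_*(\sqrt t+t),\qquad\text{where }t=\alpha_k+\dots+\alpha_{j-1}. \tag{12}$$
Thus $U_k$ moves slowly, while $W_k$ takes steps of order one.

### 3.1 The multiplier selected by the feasibility steps

Freezing $q(U_k)$ at a value $s$ in (10) gives the Markov chain
$$w_{j+1}=w_j-P_NG_j-A\,\omega_j(w_j,s). \tag{13}$$
This is SSP with unit stepsize, applied to the linear program in (4). The next theorem describes its mean feasibility step. No mixing property of the chain is needed.

**Theorem 8.** *Let $\theta=2/\beta-1>0$. There are a map $\lambda:\mathbb R^I\to\Lambda$ and a constant $C$ such that, for all $s,s'\in\mathbb R^I$, $w_0\in N$ and $\ell\ge1$,*
$$\Big\|\frac1\ell\sum_{j=0}^{\ell-1}\mathbb E[\omega_j(w_j,s)]-\lambda(s)\Big\|\le\frac{C(1+\|w_0\|+\|s\|)}{\sqrt\ell}, \tag{14}$$
$$\langle\lambda(s)-\lambda(s'),s-s'\rangle\ge\frac\theta2\|\lambda(s)-\lambda(s')\|^2, \tag{15}$$
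$$0\le\sigma(s)-\langle\lambda(s),s\rangle\le C. \tag{16}$$

**Proof.** Write $\omega_j=\omega_j(w_j,s)$. This vector has at most one nonzero entry. Expanding the square gives, for every $y\in N$,
$$\|w_{j+1}-y\|^2=\|w_j-P_NG_j-y\|^2-\theta\|\omega_j\|^2+2\sum_i\omega_{j,i}\big(\langle a_i,y\rangle+s_i\big). \tag{17}$$

We first construct an invariant law. Start the chain at $w^\circ=\|s\|d\in K(s)$. Moving along $d$ shows that
$$\operatorname{dist}(w,K(s))\le\|d\|\max_i(\langle a_i,w\rangle+s_i)_+.$$
The last term in (17) is nonpositive for $y\in K(s)$. The first argument in Lemma 6 therefore bounds every moment of $\operatorname{dist}(w_j,K(s))$, uniformly in $j$ and $s$. By (3),
$$\langle g^*,w-w^\circ\rangle\ge c_0\|w-w^\circ\|-C\big(\operatorname{dist}(w,K(s))+\|s\|\big).$$
Combining this with (17), (5) and Young's inequality, we obtain
$$\mathbb E\|w_{j+1}-w^\circ\|^4\le\mathbb E\|w_j-w^\circ\|^4-c_0\mathbb E\|w_j-w^\circ\|^3+C(1+\|s\|)^3.$$
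Hence the Cesàro averages of the laws of $w_j$ have third moments at most $C(1+\|s\|)^3$. The update is continuous in $w_j$, so any weak limit point $\nu_s$ of these averages is invariant. It satisfies
$$\int\|w\|^3\,d\nu_s\le C(1+\|s\|)^3,\qquad\int\operatorname{dist}(w,K(s))\,d\nu_s\le C.$$
Define $\lambda(s)=\mathbb E[\omega_0(w,s)]$, where $w\sim\nu_s$ is independent of the samples. Taking expectations in (13) gives $\lambda(s)\in\Lambda$.

Now run two chains with offsets $s,s'$ and the same samples. Since $(a_+-a'_+)(a-a')\ge(a_+-a'_+)^2$ for real $a,a'$, expanding the square gives
$$\|w_{j+1}-w'_{j+1}\|^2\le\|w_j-w'_j\|^2-\theta\|\omega_j-\omega'_j\|^2+2\langle\omega_j-\omega'_j,s-s'\rangle. \tag{18}$$
For $s'=s$ and $w'_0\sim\nu_s$, summation yields
$$\theta\sum_j\mathbb E\|\omega_j-\omega'_j\|^2\le\mathbb E\|w_0-w'_0\|^2.$$
As $\mathbb E[\omega'_j]=\lambda(s)$, the Cauchy–Schwarz inequality proves (14). In particular, $\lambda(s)$ does not depend on the choice of $\nu_s$.

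Next, start the two chains from $\nu_s$ and $\nu_{s'}$. Summing (18) and using Jensen's inequality gives
$$\theta\|\lambda(s)-\lambda(s')\|^2\le2\langle\lambda(s)-\lambda(s'),s-s'\rangle+\ell^{-1}\mathbb E\|w_0-w_0'\|^2.$$
Letting $\ell\to\infty$ proves (15).

Finally, let $y$ be a minimizer in (4) and take stationary expectations in (17). Since $\langle A\lambda(s),y\rangle=-\sigma(s)$, we get
$$2\big(\sigma(s)-\langle\lambda(s),s\rangle\big)\le\mathbb E\|G_0\|^2-2\int\langle g^*,w-y\rangle\,d\nu_s.$$
Optimality of $y$ gives $\langle g^*,w-y\rangle\ge-\|g^*\|\operatorname{dist}(w,K(s))$. This proves the upper bound in (16). The lower bound holds because $\lambda(s)\in\Lambda$. ∎

By (15), the map $\lambda$ is Lipschitz. The geometry of $\mathcal X$ calls for a multiplier that maximizes $\langle\lambda,q(u)\rangle$. By (16), SSP uses one that is maximal only up to an additive constant. We now transfer this selection rule to the actual iterates.

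**Lemma 9.** *For $\ell_k=\lceil\alpha_k^{-1/2}\rceil$ we have*
$$\mathbb E\Big[\frac1{\ell_k}\sum_{j=k}^{k+\ell_k-1}\tau_j\ \Big|\ \mathcal F_k\Big]=\lambda(q(U_k))+\tilde{\mathcal O}(\alpha_k^{1/4}).$$

**Proof.** Since $\ell_k=\mathcal O(\sqrt k)$, the stepsizes in this block are comparable. Run (13) from $w_k=W_k$, with $s=q(U_k)$ and with the samples used by SSP. Put
$$\Delta_j=\omega_j(W_j,q(U_j))-\omega_j(w_j,q(U_k)).$$
By (10), $W_j$ follows (13) with offset $q(U_j)$, up to an additive error $\epsilon_j=\tilde{\mathcal O}(\sqrt{\alpha_k})$. Summing over the block and using (12), we have
$$E:=\sum_j\|\epsilon_j\|=\tilde{\mathcal O}(1),\qquad Q:=\frac2\theta\sum_j\|q(U_j)-q(U_k)\|^2=\mathcal O_*(1).$$
Let $R=\max_{k\le j\le k+\ell_k}\|W_j-w_j\|$. Inequality (18) and Young's inequality give
$$\|W_{j+1}-w_{j+1}\|^2\le\|W_j-w_j\|^2-\frac\theta2\|\Delta_j\|^2+\frac2\theta\|q(U_j)-q(U_k)\|^2+2R\|\epsilon_j\|.$$
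Thus both $R^2$ and $\frac\theta2\sum_j\|\Delta_j\|^2$ are at most $Q+2RE$, and so both are $\tilde{\mathcal O}(1)$. By Cauchy–Schwarz, $\ell_k^{-1}\sum_j\|\Delta_j\|=\tilde{\mathcal O}(\alpha_k^{1/4})$. It remains to apply (14) conditionally on $\mathcal F_k$ and to use the first relation in (10). ∎

### 3.2 Convergence analysis: last iterate

The limiting object is the diffusion on $T$ given by
$$d\mathsf U_t=b(\mathsf U_t)\,dt+\Sigma^{1/2}dB_t,\qquad b(u)=\kappa u-H_0u-\sum_{i\in I}\lambda_i(q(u))\,P_T\nabla q_i(u), \tag{19}$$
where $B$ is a standard Brownian motion. Its generator is $\mathcal L\varphi=\langle b,\nabla\varphi\rangle+\frac12\operatorname{tr}(\Sigma\nabla^2\varphi)$.

We have $\|b(u)\|\le C\|u\|$, and the Lipschitz constant of $b$ on the ball of radius $R$ is at most $C(1+R^2)$. Define the curvature deficit
$$\mathcal D(u)=\sigma(q(u))-\langle\lambda(q(u)),q(u)\rangle\in[0,C].$$
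Euler's identity $\langle\nabla q_i(u),u\rangle=2q_i(u)$, Lemma 5 and the bound $\kappa<\mu/2$ give
$$\langle b(u),u\rangle=\kappa\|u\|^2-2\Psi(u)+2\mathcal D(u)\le-\tfrac\mu2\|u\|^2+C. \tag{20}$$

Let $\mathcal C$ be the class of functions whose $C^{2,1/2}$ norm on the unit ball around $u$ grows at most polynomially in $\|u\|$. The following standard facts are proved in the Appendix.

**Lemma 10.** *Equation (19) is well posed and has a unique invariant law $\pi$. This law is equivalent to Lebesgue measure on $T$ and has all moments. For some $c_1>0$, the law of $\mathsf U_t$ started at $u$ is within $Ce^{-c_1t}(1+\|u\|^2)$ of $\pi$ in total variation. If $\psi$ is locally Lipschitz with polynomially growing Lipschitz constants, then*
$$\chi_\psi(u)=\int_0^\infty\big(\mathbb E_u[\psi(\mathsf U_t)]-\pi(\psi)\big)\,dt$$
*belongs to $\mathcal C$ and satisfies $\mathcal L\chi_\psi=\pi(\psi)-\psi$.*

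The next lemma is a discrete Itô formula for SSP.

**Lemma 11.** *For $\varphi\in\mathcal C$ define $R_j$ by*
$$\varphi(U_{j+1})-\varphi(U_j)=-\sqrt{\alpha_j}\langle\nabla\varphi(U_j),Z_j\rangle+\alpha_j\mathcal L\varphi(U_j)+\alpha_jR_j. \tag{21}$$
*Then, for $r\in[0,1]$, $\varepsilon>0$ and $1\le k\le k'$,*
$$\mathbb E\Big|\sum_{j=k}^{k'}\alpha_j^rR_j\Big|\le C_\varepsilon\sum_{j=k}^{k'}\alpha_j^{r-\varepsilon}\eta_j+C\Big(\sum_{j=k}^{k'}\alpha_j^{2r-1/2}\Big)^{1/2}. \tag{22}$$

**Proof.** The remainder in the second-order Taylor expansion of $\varphi(U_{j+1})$ is $\mathcal O_*(\alpha_j^{5/4})$. By (11),
$$R_j=\sum_{i\in I}\big(\lambda_i(q(U_j))-\tau_{j,i}\big)\langle\nabla\varphi(U_j),\nabla q_i(U_j)\rangle+\tfrac12\operatorname{tr}\big((Z_jZ_j^\top-\Sigma)\nabla^2\varphi(U_j)\big)+\tilde{\mathcal O}(\eta_j).$$
In particular, $R_j=\mathcal O_*(1)$. The trace term has conditional mean $\mathcal O_*(\sqrt{\alpha_j})$.

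Consider the block $k\le j<k+\ell_k$. By (12), replacing $U_j$ by $U_k$ in the first term costs $\mathcal O_*(\alpha_k^{1/4})$. Moreover, $\alpha_j/\alpha_k=1+\mathcal O(\sqrt{\alpha_k})$. Lemma 9 therefore shows that the block sum $S=\sum_j\alpha_j^rR_j$ satisfies
$$\mathbb E[S\mid\mathcal F_k]=\tilde{\mathcal O}(\ell_k\alpha_k^r\eta_k),\qquad\mathbb E[S^2]\le C\ell_k^2\alpha_k^{2r}\le C\sum_j\alpha_j^{2r-1/2}.$$
Split $\{k,\dots,k'\}$ into consecutive blocks of this kind. The conditional means give the first term of (22). The centered block sums are orthogonal and give the second term. A final incomplete block is also bounded by the second term, using only $R_j=\mathcal O_*(1)$. ∎

**Theorem 12.** *For every $\gamma\in(0,1]$, the rescaled error $(x_k-x^*)/\sqrt{\alpha_k}$ converges in law to $\pi$.*

**Proof.** The normal component tends to zero by Lemma 6, so it suffices to consider $U_k$. Let $U^{(k)}$ be the piecewise linear process that equals $U_j$ at time $\alpha_k+\dots+\alpha_{j-1}$, for $j\ge k$. By Lemma 6, (12) and Kolmogorov's criterion, these processes are tight.

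Apply Lemma 11 with $r=1$ and a smooth compactly supported $\varphi$. On time intervals of bounded length, the right side of (22) tends to zero as $k\to\infty$. Hence every limit point of $U^{(k)}$ solves the martingale problem for $\mathcal L$, and is a solution of (19).

Suppose that $U_k$ converges in law to $\pi'$ along a subsequence, and fix $t>0$. Choose $\underline k\to\infty$ with $\alpha_{\underline k}+\dots+\alpha_{k-1}\to t$. Along a further subsequence, $U^{(\underline k)}$ converges to a solution of (19) whose law at time $t$ is $\pi'$. Its initial second moment is bounded independently of $t$. By Lemma 10, $\pi'$ is within $Ce^{-c_1t}$ of $\pi$. Since $t$ is arbitrary, $\pi'=\pi$. ∎

### 3.3 Convergence analysis: average sequence

Let $\gamma<1$ and $\hat x_k=\frac1k\sum_{j=1}^kx_j$. Let $\chi:T\to T$ be given by Lemma 10, applied to the coordinates of $\psi(u)=u$, and let $\nabla\chi$ be its Jacobian. Define
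$$\bar u=\int u\,d\pi,\qquad\Gamma=\int\nabla\chi\,\Sigma\,\nabla\chi^\top d\pi.$$

**Theorem 13.** *For every $\gamma\in(0,1)$,*
$$\frac{\hat x_k-x^*}{\sqrt{\alpha_k}}\to\frac{\bar u}{1-\gamma/2}\quad\text{in probability}. \tag{23}$$
*For $\gamma\in(2/3,1)$,*
$$\sqrt k\Big(\hat x_k-x^*-\frac{\bar u}k\sum_{j=1}^k\sqrt{\alpha_j}\Big)=-\frac1{\sqrt k}\sum_{j=1}^k\nabla\chi(U_j)P_TG_j+o_P(1), \tag{24}$$
*and this vector converges in law to $\mathcal N(0,\Gamma)$.*

**Proof.** Formula (21) for $\chi$ reads
$$P_Te_j-\sqrt{\alpha_j}\,\bar u=-\nabla\chi(U_j)Z_j+\sqrt{\alpha_j}R_j-\frac{\chi(U_{j+1})-\chi(U_j)}{\sqrt{\alpha_j}}.$$
We sum over $j\le k$ and estimate in $L^1$. Summation by parts bounds the sum of the last terms by $Ck^{\gamma/2}$. By (22) with $r=1/2$, the remainders contribute at most $C_\varepsilon k^\varepsilon(k^{1-3\gamma/4}+k^{\gamma/2})$. Replacing $Z_j$ by $P_TG_j$ costs $Ck^{(1-\gamma)/2}$, by orthogonality of martingale differences. The normal components contribute $C_\varepsilon k^{1-\gamma+\varepsilon}$. Altogether,
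$$\mathbb E\Big\|\sum_{j=1}^k\big(e_j-\sqrt{\alpha_j}\,\bar u+\nabla\chi(U_j)P_TG_j\big)\Big\|\le C_\varepsilon k^\varepsilon\big(k^{1-3\gamma/4}+k^{\gamma/2}\big).$$
The martingale sum is of order $\sqrt k$, and $\sum_{j\le k}\sqrt{\alpha_j}\sim k\sqrt{\alpha_k}/(1-\gamma/2)$. This proves (23). For $\gamma\in(2/3,1)$ the bound is $o(\sqrt k)$, which proves (24).

Next let $\psi$ be as in Lemma 10. Apply (21) to $\chi_\psi$, divide by $\alpha_j$ and use (22) with $r=0$. The telescoping and martingale terms contribute $\mathcal O((k\alpha_k)^{-1/2})$ to the average, and the remainders contribute $o(1)$. Hence
$$\frac1k\sum_{j=1}^k\psi(U_j)\to\pi(\psi)\quad\text{in }L^1. \tag{25}$$
Taking $\psi=\nabla\chi\,\Sigma\,\nabla\chi^\top$ shows that the conditional covariance of the martingale in (24) converges to $\Gamma$. The vectors $\nabla\chi(U_j)P_TG_j$ are $\mathcal O_*(1)$, so Lindeberg's condition holds. The martingale central limit theorem completes the proof. ∎

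## 4. Gaussian limits and efficiency for smooth constraints

In this section the active constraints are $C^3$ near $x^*$. Let $H(\lambda)$ be the restriction to $T$ of
$$P_T\Big(\nabla^2F(x^*)+\sum_{i\in I}\lambda_i\nabla^2h_i(x^*)\Big).$$
Then $b(u)=\kappa u-H(\lambda(q(u)))u$. This drift is odd, so $\pi$ is symmetric and $\bar u=0$. Let $\lambda^0=\lambda(0)$ be the multiplier that SSP selects on the linearized problem.

We call $\hat x_k$ *asymptotically linear* if, for some centered square integrable function $\iota$,
$$\sqrt k(\hat x_k-x^*)=\frac1{\sqrt k}\sum_{j=1}^k\iota(\zeta_j,\xi_j)+o_P(1).$$
Regular efficient estimators always have such an expansion (van der Vaart, 1998, Lemma 25.23).

Integrating $\mathcal L\|u\|^2$ against $\pi$ and using (20) gives
$$\int\big(2\Psi(u)-\kappa\|u\|^2\big)d\pi=\frac12\operatorname{tr}\Sigma+2\int\mathcal D\,d\pi\ \ge\ \frac12\operatorname{tr}\Sigma. \tag{26}$$
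Equality holds when the multiplier is unique. Thus, in the error measure on the left, redundancy never helps the last iterate.

**Theorem 14.** *The following statements are equivalent:*

*(a) $H(\lambda^0)\succeq H(\lambda)$ for every $\lambda\in\Lambda$;*

*(b) the drift $b$ is linear;*

*(c) the limit law $\pi$ is Gaussian;*

*(d) equality holds in (26).*

*For $\gamma\in(2/3,1)$ they are also equivalent to:*

*(e) $\hat x_k$ is asymptotically linear.*

*In that case $\iota=-H(\lambda^0)^{-1}P_T\nabla f(x^*,\zeta)$ and $\Gamma=H(\lambda^0)^{-1}\Sigma H(\lambda^0)^{-1}$.*

**Proof.** We use the identity $\langle\lambda,q(u)\rangle=\frac12\langle u,(H(\lambda)-H_0)u\rangle$ for $u\in T$.

If (a) holds, then $\langle\lambda(q(u))-\lambda^0,q(u)\rangle\le0$. By (15), $\lambda(q(u))=\lambda^0$ for all $u$, which gives (b).

If (b) holds, the solution of (19) started at zero is Gaussian at all times. Hence its limit $\pi$ is Gaussian, which is (c).

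Assume (c), and write $\pi=\mathcal N(0,S^{-1})$ with $S\succ0$. Put $V(u)=b(u)+\frac12\Sigma Su$. The stationary Fokker–Planck equation says that
$$\operatorname{div}V(u)=\langle V(u),Su\rangle\quad\text{almost everywhere}.$$
The fields $V_\rho(u)=V(\rho u)/\rho$ satisfy $\|V_\rho(u)\|\le C\|u\|$. Therefore
$$\langle V_\rho(u),Su\rangle=\rho^{-2}\operatorname{div}V_\rho(u)\to0$$
in the sense of distributions as $\rho\to\infty$.

By (16), every cluster point of $\lambda(\rho^2q(u))$ maximizes $\langle\cdot,q(u)\rangle$ on $\Lambda$. At a point where the convex function $\Psi$ is differentiable, every such maximizer $\lambda$ satisfies $H(\lambda)u=\nabla\Psi(u)$. By dominated convergence,
$$\langle\nabla\Psi(u)-\kappa u,Su\rangle=\tfrac12\langle u,S\Sigma Su\rangle\quad\text{almost everywhere}.$$
Let $J$ be the symmetric solution of $JS+SJ=S\Sigma S$, and set
$$\Xi(u)=2\Psi(u)-\kappa\|u\|^2-\langle u,Ju\rangle.$$
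This function is locally Lipschitz, and $\langle\nabla\Xi(u),Su\rangle=0$ almost everywhere. By Fubini's theorem, $t\mapsto\Xi(e^{-tS}u)$ is constant for almost every $u$. These orbits tend to zero, so $\Xi\equiv0$. The left side of (26) thus equals $\operatorname{tr}(JS^{-1})$. Since $S^{-1}J+JS^{-1}=\Sigma$, this is $\frac12\operatorname{tr}\Sigma$, which proves (d).

If (d) holds, the continuous nonnegative function $\mathcal D$ vanishes everywhere. Hence $\langle\lambda(\rho^2q(u)),q(u)\rangle=\sigma(q(u))$ for all $\rho>0$. Letting $\rho\to0$ gives (a).

Now let $\gamma\in(2/3,1)$. Under (a) and (b), Lemma 5 gives $H(\lambda^0)\succeq\mu\,\mathrm{Id}$, and $\chi(u)=H(\lambda^0)^{-1}u$. Then (24) gives (e) and the stated formulas.

Conversely, (e) and (24) imply that
$$\frac1{\sqrt k}\sum_{j=1}^k\big(\nabla\chi(U_j)P_TG_j+\iota(\zeta_j,\xi_j)\big)\to0\quad\text{in probability}.$$
By (25) and the martingale central limit theorem, this sum has a centered Gaussian limit with second moment
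$$\int\mathbb E\big\|\nabla\chi(u)P_TG_0+\iota(\zeta_0,\xi_0)\big\|^2\,\pi(du).$$
This integral must vanish. Since $\Sigma\succ0$ and $\pi$ has full support, $\nabla\chi$ is constant. The Poisson equation becomes $\nabla\chi\cdot b(u)=-u$. Hence $\nabla\chi$ is invertible and $b$ is linear. ∎

Condition (a) holds whenever $H$ is constant on $\Lambda$. This includes linearly independent active gradients, and affine constraints with any amount of redundancy.

If all entries of $\lambda^0$ are positive, constancy is also necessary. Indeed, $\lambda^0$ is then in the relative interior of $\Lambda$, and an affine function maximized there is constant. Positivity holds if each $-\langle a_i,G_0\rangle$ is unbounded above, as for nondegenerate Gaussian gradient noise. It also holds if $\dim N=1$, because the $a_i$ then coincide and $\lambda_i^0$ is proportional to $p_i$. In these cases, *the classical asymptotics hold if and only if all Lagrange multipliers give the same reduced Hessian.*

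We next compare SSP with exact projections on a nondegenerate feasible set.

**Corollary 15.** *Let $\gamma\in(2/3,1)$. Suppose that a subfamily $I_0\subseteq I$ with linearly independent gradients defines $\mathcal X$ near $x^*$. Let $\lambda^*\in\Lambda$ be the multiplier supported on $I_0$, and put $H_*=H(\lambda^*)$. Then $\hat x_k$ is asymptotically linear if and only if $H(\lambda^0)=H_*$, and in that case $\Gamma=H_*^{-1}\Sigma H_*^{-1}$. If $\dim T=1$ and $H(\lambda^0)\ne H_*$, then $\Gamma>\Sigma/H_*^2$.*

**Proof.** Given $u\in T$, choose $w\in N$ with $\langle a_i,w\rangle+q_i(u)=0$ for $i\in I_0$. For $t>0$ and small $\varepsilon$, the point $x^*+\varepsilon u+\varepsilon^2(w+td)$ satisfies the constraints in $I_0$, and hence all constraints. Letting $\varepsilon\to0$ and then $t\to0$ gives $w\in K(q(u))$. By (4),
$$\sigma(q(u))\le\langle g^*,w\rangle=\langle\lambda^*,q(u)\rangle.$$
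So $H_*\succeq H(\lambda)$ on $\Lambda$, and the first claim follows from Theorem 14.

If $\dim T=1$, the density of $\pi$ is proportional to $\exp(\frac2\Sigma\int_0^ub)$. Let $\mathsf v=\int u^2d\pi$. Integration by parts gives $\mathsf v=-\int u\,\mathcal L\chi\,d\pi=\frac\Sigma2\int\chi'd\pi$. By Jensen's inequality,
$$\Gamma=\Sigma\int(\chi')^2d\pi\ge\frac{4\mathsf v^2}\Sigma. \tag{27}$$
When $H(\lambda^0)\ne H_*$, inequality (26) is strict, that is, $\mathsf v>\Sigma/(2H_*)$. This proves the second claim. ∎

The matrix $H_*^{-1}\Sigma H_*^{-1}$ is the optimal covariance of Duchi and Ruan (2021), which exact projections attain by Davis et al. (2024).

## 5. Illustrative examples

In both examples $\mathcal Y=[-2,2]^2$, $\beta=1$, $\gamma<1$, and
$$f(x,\zeta)=-x_2+\zeta x_1,\qquad h_1(x)=\|x\|-1,$$
where $\zeta$ is a uniform random sign. We draw $h_1$ with probability $p\in(0,1)$ and a redundant constraint $h_2$ otherwise. Thus $\mathcal X$ is the unit disc and $x^*=(0,1)$. All assumptions hold, with $\mu=\Sigma=1$ and $c=1/p$. Without $h_2$, the limit law is $\mathcal N(0,1/2)$ and $\Gamma=1$.

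**Example 1** [A tangent half-plane causes an unbounded loss of efficiency]. Let $h_2(x)=x_2-1$. Then $q(u)=(u^2/2,0)$ and $\Lambda=\{\lambda\ge0:\lambda_1+\lambda_2=1\}$.

For an offset $(s,0)$ with $s\ge0$, the chain (13) increases $w$ by one. It then caps $w$ at $-s$ or at $0$, according to the constraint drawn. Start it at $-s$. If two successive draws of $h_1$ are $n'$ iterations apart, the second has step length $\min(n',1+s)$. The gaps $n'$ are geometric with mean $1/p$, so the renewal reward theorem and (14) give
$$\lambda_1(s,0)=L_p(s):=p\int_0^{1+s}(1-p)^{\lfloor t\rfloor}dt.$$
The function $L_p$ increases strictly from $p$ to $1$, and $L_p(s)\le p(1+s)$. The drift is $b(u)=-L_p(u^2/2)\,u$. Hence the last iterate has the non-Gaussian limit
$$\pi(du)\ \propto\ \exp\Big(-2\int_0^{u^2/2}L_p(s)\,ds\Big)du.$$

To bound $\Gamma$, let $U\sim\pi$, $L=L_p(U^2/2)$ and $\mathsf v=\mathbb E[U^2]$. Stationarity applied to $u^2$ and $u^4$ gives
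$$\mathbb E[LU^2]=\tfrac12,\qquad\mathbb E[LU^4]=\tfrac32\mathsf v.$$
In particular $\mathsf v>1/2$. Since $L$ increases with $U^2$, these two variables are positively correlated under the law $u^2\pi(du)/\mathsf v$. This yields $\mathbb E[U^4]\le3\mathsf v^2$. Therefore
$$\tfrac12=\mathbb E[LU^2]\le p\big(\mathsf v+\tfrac32\mathsf v^2\big)\le\tfrac72\,p\,\mathsf v^2.$$
By (27), for $\gamma\in(2/3,1)$ the asymptotic variance of the average satisfies
$$\Gamma>1\qquad\text{and}\qquad\Gamma\ge\frac4{7p}=\frac{4c}7.$$

The loss is caused by the redundant constraint, and not merely by drawing $h_1$ rarely. If $h_2$ is replaced by $x_2-1-\varepsilon$ with $\varepsilon>0$, it becomes inactive, and Corollary 15 gives $\Gamma=1$ for every $p$. Thus projecting onto the tangent half-plane is worse than skipping that step, by a factor at least of order $c$. The asymptotic loss requires exact tangency. However, the iterates depend continuously on $\varepsilon$, so a nearly tangent constraint has the same effect on any fixed horizon.

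**Example 2** [A redundant constraint destroys the rate of averaging]. Let
$$h_2(x)=x_2-1+\tfrac12(x_1)_+^2.$$
This function is convex with Lipschitz gradient. It is redundant because $\sqrt{1-x_1^2}\le1-x_1^2/2$. Now $q(u)=(u^2/2,(u)_+^2/2)$, so
$$b(u)=\begin{cases}-u,&u\ge0,\\-L_p(u^2/2)\,u,&u<0.\end{cases}$$
Since $L_p<1$, the density of $\pi$ is strictly larger at $-u$ than at $u$ for every $u>0$. Hence $\bar u<0$. By (23), for every $\gamma\in(0,1)$,
$$k^{\gamma/2}\,\|\hat x_k-x^*\|\to\frac{\sqrt{\alpha_0}\,|\bar u|}{1-\gamma/2}>0\quad\text{in probability}.$$
The average therefore converges at the same order as the last iterate, and $\sqrt k\,\|\hat x_k-x^*\|\to\infty$ in probability. Deleting $h_2$ leaves the optimization problem unchanged and, for $\gamma\in(2/3,1)$, restores the rate $k^{-1/2}$ with the optimal variance.

## Appendix

**1.** *Proof of Lemma 10.* The drift is locally Lipschitz with linear growth, so (19) is well posed and Feller. Since $\Sigma\succ0$, Girsanov's theorem shows that its transition laws are equivalent to Lebesgue measure. Hence its skeleton chains are irreducible and compact sets are petite.

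By (20), each $V_r(u)=1+\|u\|^{2r}$ with $r\ge1$ satisfies $\mathcal LV_r\le-aV_r+C$ for some $a>0$. Under these conditions, Theorem 6.1 of Meyn and Tweedie (1993) gives a unique invariant law with $\pi(V_r)<\infty$, and constants $C_r,c_r>0$ such that
$$|\mathbb E_u[\psi(\mathsf U_t)]-\pi(\psi)|\le C_re^{-c_rt}V_r(u)\qquad\text{whenever }|\psi|\le V_r.$$
This proves the statements about $\pi$. It also shows that $\chi_\psi$ is continuous and grows at most polynomially.

By the Markov property, $\chi_\psi(\mathsf U_t)+\int_0^t(\psi(\mathsf U_s)-\pi(\psi))\,ds$ is a martingale. On any ball, the Dirichlet problem $\mathcal L\varphi=\pi(\psi)-\psi$ with boundary values $\chi_\psi$ has a classical solution, because the coefficients are Hölder continuous (Gilbarg and Trudinger, 2001, Theorem 6.13). Optional stopping at the exit time identifies this solution with $\chi_\psi$.

Finally, rescale the ball of radius $(1+\|u\|)^{-1}$ around $u$ to the unit ball. The rescaled drift is bounded and Lipschitz, uniformly in $u$. The interior Schauder estimate (Gilbarg and Trudinger, 2001, Theorem 6.2) bounds the $C^{2,1/2}$ norm on the half ball by the supremum of the solution and the $C^{1/2}$ norm of the right side. Undoing the scaling costs a polynomial factor. Covering a unit ball by such balls shows that $\chi_\psi\in\mathcal C$. ∎
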